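# A SHORT PROOF OF THE CORREA–SEEGER THEOREM ON THE DIRECTIONAL DERIVATIVE OF A MINIMAX FUNCTION

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* minimax functions, saddle points, Dini derivatives, envelope theorems.

## 1. INTRODUCTION

SENSITIVITY analysis in optimization, game theory and shape design often calls for the rate at which a saddle value responds to a parameter. For the function

$$h(x)=\sup_{v\in V_0}\ \inf_{u\in U_0}L(x,u,v),$$

Correa and Seeger [1, theorem 2.1] identified the directional derivative at $x_0$ as the value of a second game. Its strategies are the solutions at $x_0$, and its payoff is the directional derivative of $L$. They assume that, along a segment issuing from $x_0$, there is no duality gap and $L$ is finite and continuous in the parameter. They also impose semicontinuity conditions at $x_0$ on the solution sets and on the Dini derivatives of $L$. Formulas of this type go back to Mills [7] for matrix games, Danskin [2] for max functions and Dem'janov [4] for smooth minimax problems. Later versions were given by Delfour and Zolésio [3, chapter 10] and by Milgrom and Segal [6, theorem 5], both for $L$ differentiable in the parameter. Sturm [8] discusses more recent developments.

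In Section 2 we prove the theorem under its original hypotheses. The only theorem of analysis we use is that a continuous function on a compact interval has a minimum. We subtract from $L$ a linear function with the slope of a chord of $h$, and minimize over the parameter. This produces one chain of inequalities, which gives the existence of the derivative of $h$, the existence of the derivative of $L$, and the formula. We then compare the argument with the earlier ones and indicate what it borrows from them. In Section 3, three examples show that none of the hypotheses can simply be deleted.

## 2. DIRECTIONAL DERIVATIVE OF THE SADDLE VALUE

Let $L:X\times U\times V\to\overline{\mathbb R}$, where $X$ is a real locally convex space and $U,V$ are Hausdorff spaces. Fix nonempty sets $U_0\subset U$, $V_0\subset V$ and two vectors $x_0,d\in X$. Only the ray $x_0+td$, $t\in\mathbb R_+=[0,\infty[$, plays a role, so we write $L(t,u,v)$ for $L(x_0+td,u,v)$. Put

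$$h_1(t)=\sup_{v\in V_0}\inf_{u\in U_0}L(t,u,v),\qquad h_2(t)=\inf_{u\in U_0}\sup_{v\in V_0}L(t,u,v),$$

$$V(t)=\Big\{v\in V_0:\inf_{u\in U_0}L(t,u,v)=h_1(t)\Big\},\qquad U(t)=\Big\{u\in U_0:\sup_{v\in V_0}L(t,u,v)=h_2(t)\Big\}.$$

The lower and upper right Dini derivatives with respect to $t$ are

$$\underline{\mathrm D}f(t)=\liminf_{r\to0^+}\frac{f(t+r)-f(t)}{r},\qquad \overline{\mathrm D}f(t)=\limsup_{r\to0^+}\frac{f(t+r)-f(t)}{r},$$

and $\mathrm Df(t)$ denotes their common value when they agree. Thus $\mathrm Dh(0)$ and $\mathrm DL(0,u,v)$ below are the directional derivatives $\mathrm Dh(x_0;d)$ and $\mathrm D_xL(x_0,u,v;d)$ of [1].

*Definition 2.1* [1]. A multifunction $A$ from $\mathbb R_+$ to a Hausdorff space is *sequentially semicontinuous* (s.s.c.) at $0$ if, whenever $t_k\to0$, points $z_k\in A(t_k)$ can be selected for all large $k$ so that $\{z_k\}$ has an accumulation point in $A(0)$.

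Every neighbourhood of an accumulation point contains $z_k$ for infinitely many $k$. No convergent subsequence is required.

**THEOREM 2.1** (Correa and Seeger). Let $U(\cdot)$ and $V(\cdot)$ be s.s.c. at $0$, and suppose that, for some $\delta>0$:

(P1) $L(\cdot,u,v)$ is finite and continuous on $[0,\delta[$ for each $(u,v)\in U_0\times V_0$.

(P2) For each $u\in U(0)$, the function $\underline{\mathrm D}L(\cdot,u,\cdot)$ on $\mathbb R_+\times V_0$ is finite and upper semicontinuous at the points of $\{0\}\times V(0)$. For each $v\in V(0)$, the function $\overline{\mathrm D}L(\cdot,\cdot,v)$ on $\mathbb R_+\times U_0$ is finite and lower semicontinuous at the points of $\{0\}\times U(0)$.

(P3) $h_1$ and $h_2$ coincide on $[0,\delta[$. We call their common restriction $h$.

Then $\mathrm Dh(0)$ exists and is finite, $\mathrm DL(0,u,v)$ exists for all $(u,v)\in U(0)\times V(0)$, and

$$\mathrm Dh(0)=\sup_{v\in V(0)}\ \inf_{u\in U(0)}\mathrm DL(0,u,v)=\inf_{u\in U(0)}\ \sup_{v\in V(0)}\mathrm DL(0,u,v).\tag{2.1}$$

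Moreover, the outer supremum and the outer infimum are attained.

*Proof.* Lemma 2.1, proved below, provides $u^*\in U(0)$ and $v^*\in V(0)$ such that, for all $(u,v)\in U(0)\times V(0)$,

$$\overline{\mathrm D}L(0,u^*,v)\ \le\ \underline{\mathrm D}h(0)\ \le\ \overline{\mathrm D}h(0)\ \le\ \underline{\mathrm D}L(0,u,v^*).\tag{2.2}$$

At $(u,v)=(u^*,v^*)$ the last term is at most the first, so all four are equal. Hence $\mathrm Dh(0)$ exists, and it is finite by (P2).

For any $(u,v)\in U(0)\times V(0)$, the hypotheses remain true when $U_0,V_0$ are replaced by $\{u\},\{v\}$. The function $h$ then becomes $L(\cdot,u,v)$, so what we have just proved shows that $\mathrm DL(0,u,v)$ exists.

Now (2.2) says that $(u^*,v^*)$ is a saddle point of $\mathrm DL(0,\cdot,\cdot)$ on $U(0)\times V(0)$, with value $\mathrm Dh(0)$. This is (2.1), with the outer extrema attained at $v^*$ and $u^*$. ∎

**LEMMA 2.1.** Under the hypotheses of theorem 2.1, $h$ is finite near $0$, and (2.2) holds for some $u^*\in U(0)$ and $v^*\in V(0)$.

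*Proof.* By sequential semicontinuity, $U(t)\times V(t)$ is nonempty for all small $t\ge0$. At any of its points $h_1(t)\le L(t,u,v)\le h_2(t)$, so $h(t)$ is finite.

Choose $t_k\to0^+$ such that $q_k=(h(t_k)-h(0))/t_k$ tends to $\overline{\mathrm D}h(0)\in\overline{\mathbb R}$. Discarding finitely many terms, we may assume that $t_k<\delta$ and choose $v_k\in V(t_k)$ accumulating at some $v^*\in V(0)$. Given $u\in U(0)$, set

$$g_k(s)=L(s,u,v_k)-q_ks.$$

Since $u\in U(0)$ and $v_k\in V(t_k)$,

$$g_k(0)\ \le\ h(0)\ =\ h(t_k)-q_kt_k\ \le\ g_k(t_k).\tag{2.3}$$

The continuous function $g_k$ therefore attains its minimum over $[0,t_k]$ at some point $s_k<t_k$. There $\underline{\mathrm D}g_k(s_k)\ge0$, that is,

$$q_k\le\underline{\mathrm D}L(s_k,u,v_k).$$

The sequence $\{(s_k,v_k)\}$ accumulates at $(0,v^*)$, so (P2) gives

$$\overline{\mathrm D}h(0)=\lim_{k\to\infty}q_k\le\underline{\mathrm D}L(0,u,v^*).$$

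As $v^*$ does not depend on $u$, this is the last inequality in (2.2).

Replacing $L$ by $-L$ and exchanging the roles of $u$ and $v$ preserves the hypotheses and turns $h$ into $-h$. This yields $u^*$ and the first inequality. The middle one is trivial. ∎

*Remark 2.1.* The proof in [1] first bounds an increment of $h$ by an increment of $L$. It then quotes a mean value theorem for Dini derivatives [5] to pass to a derivative. Here the single minimization following (2.3) does both, because the slope $q_k$ is taken from $h$ rather than from $L$. In [1] the existence of $\mathrm DL(0,u,v)$ needs a further argument with the same mean value theorem, which is indicated but not written out. Here it is the case in which each player has one strategy. Thus the external theorem and the separate existence argument both disappear. The differentiability assumed in [3] and [6] is not needed either.

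*Remark 2.2.* The gain is in economy, and the underlying ideas are known. Testing a solution at $0$ against an opposing solution at $t_k$, and following the latter to an accumulation point, is the method of [1]. Subtracting a linear function and looking at an extremum is the classical device behind the mean value theorems, including the one for Dini derivatives. The existence of the saddle point $(u^*,v^*)$ appears, in the differentiable case, in [3]. What we have not found elsewhere is the shortcut (2.3) together with the application of the result to one-point sets.

## 3. ANALYSIS OF THE HYPOTHESES

In the proof, (P3) gives (2.3), (P1) gives the minimum point, and (P2) together with sequential semicontinuity gives the passage to the limit. Each is needed. In the following examples $\delta=1$, and the formulas for $h$, $h_1$, $h_2$ and $V(t)$ refer to $0\le t<1$. In the first two, $U_0$ is a single point, which we omit from the notation, and $V_0=[0,1]$.

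*Example 3.1.* Let $L(t,v)=v$ if $t\ge v$, and $L(t,v)=-v$ if $t<v$. Then $V(t)=\{t\}$, $h(t)=t$ and $\mathrm DL\equiv0$. All the hypotheses except the continuity in (P1) hold, and (2.1) would read $1=0$.

*Example 3.2.* Let $L(t,0)=0$, and $L(t,v)=t+2tv-v^2$ for $v>0$. Then $V(t)=\{t\}$ and $h(t)=t+t^2$. Hence $\mathrm Dh(0)=1$, whereas $\mathrm DL(0,0)=0$. With the usual topology on $V_0$, only the upper semicontinuity in (P2) fails. With the discrete topology, only the sequential semicontinuity of $V(\cdot)$ fails. Exchanging the players gives the corresponding examples for the second half of (P2) and for $U(\cdot)$.

*Example 3.3.* Let $U_0=V_0=\{-1,1\}$ and $L(t,u,v)=tuv$. Then $h_1(t)=-t$ and $h_2(t)=t$, so the equality in (P3) holds only at $t=0$. The other hypotheses are satisfied, and the two minimax expressions in (2.1) equal $-1$ and $1$.
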